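# Using the whole sample in probability-based classification: exact rate and limit law of the ROC curve estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-based classification (PBC) criterion of Martínez-Camblor scores a trajectory by comparing its distances to positive and to negative trajectories. When one sample is used both to compute and to evaluate the scores, the resulting ROC curve estimator was only known to be uniformly consistent, and its asymptotic distribution was left open. We give a finite-sample bound, valid for all populations, which yields consistency without differentiability and the uniform rate $\sqrt{\log n/n}$ under Lipschitz conditions. This rate is exact. We then obtain the root-$n$ limit law at almost every specificity, assuming only that the score has a density in the negative population. Limit laws for the area under the curve and for the whole curve in $L^a[0,1]$ follow under further conditions on the score densities. The results allow data-driven transformations of the distances and need no entropy or moment condition. When the transformation is identified, the limits are normal and half-sampling gives valid confidence intervals.

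*Keywords: Area under the curve; Asymptotic normality; Functional data; Leave-one-out; ROC curve.*

## 1 Introduction

Many diagnostic markers are recorded as curves. Their accuracy can be described by a receiver operating characteristic (ROC) curve, and by the area under it (AUC), only after the curves have been ordered. Estévez-Pérez and Vieu [1] order them through projections, Jang and Manatunga [2] through scalar features, and Bianco et al. [3] through estimated linear and quadratic indexes.

Martínez-Camblor [4] proposed to score a trajectory by the probability that a positive curve is closer to it than a negative curve is, possibly after transforming the distances. His Theorem 1 states that the full-sample ROC curve estimator is uniformly consistent, provided that the true curve has two bounded continuous derivatives and the transformations are consistently estimated. Because the estimated scores are dependent, asymptotic normality is left open, and inference is based on splitting the sample. The resulting intervals target the AUC of the trained rule. In the simulations of [4], their coverage of the population ("real-system") AUC falls as low as 24.7%.

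For an observed marker, the limit law of the empirical ROC curve is due to Hsieh and Turnbull [5]; see Beare and Kaji [6] for convergence in $L^1$. Estimating the marker is known to add a term of the form "density times conditional mean of the estimation error". See van der Vaart and Wellner [7], Chernozhukov et al. [8] and, for ROC curves, Hsu and Lieli [9] and Feng et al. [10]. Our limit has this form too. Those works rely on Donsker or equicontinuity conditions, and the theory of distance profiles in [11] relies on entropy conditions. Balls in $L_2$ do not form a Vapnik–Chervonenkis (VC) class, and we show that uniform weak convergence can actually fail for the PBC. Central limit theorems for cross-validation [12, 13] are centred at the expected performance of the fitted rule, and assume conditions of stability type.

We replace Theorem 1 of [4] by a non-asymptotic bound with an exact rate, and we find the missing limit law, centred at the real-system curve. Section 2 defines the criterion and its estimator, and Section 3 states the main results. Section 4 verifies their assumptions for Gaussian populations and shows their sharpness. Section 5 concludes. All proofs are in the Appendix.

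## 2 Classification based on distances

Let $\mathscr F$ be a Polish space and $d:\mathscr F^2\to\mathbb R$ a Borel function. The case studied in [4] is $\mathscr F=L_2(T)$ with $d(f,g)=\|f-g\|^2$. Let $X\sim P_0$ and $Y\sim P_1$ be independent negative and positive trajectories.

### 2.1 The PBC criterion

Let $\mathcal H$ be a non-empty countable family of functions $h:\mathbb R\to\mathbb R$. We assume that the preimage under each $h$ of any open or closed half-line is a union of at most $K$ intervals. The score of $f$ is
$$
p_f=\sup_{h\in\mathcal H}U_f(h),\qquad U_f(h)=\mathbb P\{h(d(f,Y))<h(d(f,X))\}.
$$

Taking $\mathcal H=\{\mathrm{id}\}$ gives untransformed distances. It also covers any prescribed, jointly measurable transformations $h_f$, which can be absorbed into $d$.

In [4] the transformation is learnt through the generalized ROC curve [14, 15], but no formula is given for its estimator. We formalize this step as maximization over $\mathcal H$. Nested two-sided classification regions correspond to functions with two monotone pieces, for which $K=2$. Countability only serves measurability; one may use polygonal functions with rational vertices.

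Let $F_k$ be the cumulative distribution function (CDF) of $p_f$ under $P_k$. Put $q(u)=\inf\{s:F_0(s)>u\}\in[-\infty,\infty]$. The real-system ROC curve and AUC are
$$
\mathcal R(p)=1-F_1(q(1-p)),\qquad \mathcal A=\int_0^1\mathcal R(p)\,dp .
$$

### 2.2 The full-sample estimator

We observe independent curves $f_1,\dots,f_n$, of which $n_k$ come from $P_k$. Write $n_*=\min(n_0,n_1)\ge2$. Let $\hat p(f)$ be the maximum over $\mathcal H$ of the Mann–Whitney estimator of $U_f(h)$. Let $\hat p_i$ be the same quantity at $f=f_i$, computed from the other $n-1$ curves.

Let $\hat F_k$ be the empirical CDF of the $\hat p_i$ in group $k$, and define $\hat q$ from $\hat F_0$ as above. The estimators are
$$
\hat{\mathcal R}(p)=1-\hat F_1(\hat q(1-p)),\qquad \hat{\mathcal A}=\int_0^1\hat{\mathcal R}(p)\,dp .
$$
The first is denoted $\hat{\mathcal R}_{n,\bullet}$ in [4].

## 3 Asymptotic properties

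We begin with the uniform error. The modulus of continuity of a function $G$ is denoted by $\omega_G$.

**Theorem 1.** For $\alpha\in(0,1)$, let
$$
\varepsilon=K\sqrt{\frac{8\log(8n/\alpha)}{n_*-1}},\qquad \eta=\sqrt{\frac{\log(8/\alpha)}{2n_*}} .
$$
For all $P_0$ and $P_1$, with probability at least $1-\alpha$,
$$
\sup_{p\in[0,1]}|\hat{\mathcal R}(p)-\mathcal R(p)|\le \eta+\omega_{\mathcal R}(\eta)+\omega_{F_1}(2\varepsilon),\tag{1}
$$
and, for all $p\in[0,1]$,
$$
1-\hat F_1\big(\hat q(1-p+\eta)+2\varepsilon\big)-\eta\le\mathcal R(p)\le 1-\hat F_1\big(\hat q(1-p-\eta)-2\varepsilon\big)+\eta.\tag{2}
$$
If $\mathcal R$ and $F_1$ are continuous and $n_*/\log n\to\infty$, the supremum in (1) tends to zero almost surely. If they are Lipschitz, it is $O(\sqrt{\log n/n_*})$ almost surely. $\square$

**Remark 1.** No derivative of $\mathcal R$ is needed, and consistency of the scores is proved rather than assumed. Continuity of the score distribution is not listed in Theorem 1 of [4], but it is used in its proof. The consistency conclusion extends to any other estimator of the transformations for which $\max_i|\hat p_i-p_{f_i}|\to0$ almost surely. Inequality (2) is a computable, though conservative, confidence band for the real-system curve.

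From now on, $n_k/n\to\pi_k\in(0,1)$. Let $\hat P_k$ be the empirical measure of group $k$. For $\psi=(\psi_0,\psi_1)$ in $\mathbb L=L^2(P_0)\times L^2(P_1)$, put
$$
\mathbb G_n\psi=\sqrt n\sum_{k=0}^1(\hat P_k-P_k)\psi_k,\qquad \sigma^2(\psi)=\sum_{k=0}^1\frac{\operatorname{Var}_{P_k}(\psi_k)}{\pi_k}.
$$
Let $\mathbb G$ be the centred linear Gaussian process on $\mathbb L$ with variance $\sigma^2(\cdot)$. The projections of the Mann–Whitney kernel are
$$
\psi_{f,h}=\Big(x\mapsto\mathbb P\{h(d(f,Y))<h(d(f,x))\},\ \ y\mapsto\mathbb P\{h(d(f,y))<h(d(f,X))\}\Big).
$$
The limiting error of a single score will be
$$
Z(f)=\lim_{\delta\downarrow0}\ \sup\{\mathbb G\psi_{f,h}:\ U_f(h)>p_f-\delta\}.
$$

Let $\rho_k$ be the density of the absolutely continuous part of $F_k$. Let $\nu_{k,t}$ be the conditional law of $f\sim P_k$ given $p_f=t$. Put $\bar Z_k(t)=\int Z(f)\,\nu_{k,t}(df)$, a Bochner integral of integrable random variables. Finally, with $t=q(1-p)$, define the following elements of $\mathbb L$:
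$$
\chi_p=\Big(\frac{\rho_1(t)}{\rho_0(t)}\mathbf 1\{p_x\le t\},\ -\mathbf 1\{p_y\le t\}\Big),\qquad \chi=\big(1-F_1(p_x),\ F_0(p_y)\big).
$$

**Theorem 2.** Suppose that $F_0$ is absolutely continuous, and let $V_n=\sqrt n(\hat{\mathcal R}-\mathcal R)$.

(a) For almost every $p\in(0,1)$, and jointly for finitely many such $p$,
$$
V_n(p)\xrightarrow{\mathcal L}V(p):=\mathbb G\chi_p+\rho_1(t)\,[\bar Z_1(t)-\bar Z_0(t)],\qquad t=q(1-p).\tag{3}
$$

(b) If $F_1$ is also absolutely continuous and $\rho_0,\rho_1$ are square integrable, then
$$
\sqrt n(\hat{\mathcal A}-\mathcal A)\xrightarrow{\mathcal L}\mathbb G\chi+\int\rho_0(t)\rho_1(t)\,[\bar Z_1(t)-\bar Z_0(t)]\,dt .
$$

(c) If $F_1$ is absolutely continuous, $\rho_0$ is bounded and $\rho_1\le L\rho_0$ for some $L$, then $V_n\xrightarrow{\mathcal L}V$ in $L^a[0,1]$ for every $1\le a<\infty$. $\square$

The optimal transformation need not be unique in Theorem 2. We call it *identified* if, for $(P_0+P_1)$-almost every $f$, there is $\psi_f$ such that $\psi_{f,h_m}\to\psi_f$ in $\mathbb L$ whenever $U_f(h_m)\to p_f$. This always holds for prescribed transformations.

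**Corollary 1.** Suppose that $F_0$ is absolutely continuous and the transformation is identified. Put
$$
\beta(t)=\rho_1(t)\int\psi_f\,(\nu_{1,t}-\nu_{0,t})(df).
$$
Then, for almost every $p$,
$$
\sqrt n\,[\hat{\mathcal R}(p)-\mathcal R(p)]=\mathbb G_n\phi+o_P(1)\xrightarrow{\mathcal L}\mathscr N(0,\sigma^2(\phi)),\qquad \phi=\chi_p+\beta(q(1-p)).\tag{4}
$$
Under the conditions of Theorem 2(b), the same holds for $\sqrt n(\hat{\mathcal A}-\mathcal A)$, with $\phi=\chi+\int\beta\,dF_0$.

Let $\hat\theta$ be either estimator. Recompute it on $\lfloor n_k/2\rfloor$ curves drawn without replacement from each group, obtaining $\hat\theta^*$. Let $c^*$ be the conditional $(1-\alpha)$-quantile of $|\hat\theta^*-\hat\theta|$. If $\sigma^2(\phi)>0$, the interval $\hat\theta\pm c^*$ covers the real-system value with probability tending to $1-\alpha$. $\square$

**Remark 2.** The term $\mathbb G\chi_p$ is the Hsieh–Turnbull limit for known scores. The second term in (3) is the cost of learning them. It vanishes when $\nu_{0,t}=\nu_{1,t}$, as happens when the score is sufficient for the label. Otherwise it can be of the same order as the first. Intervals that condition on a training cohort ignore this source of error, which helps to explain the real-system coverages reported in [4].

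## 4 Two families of models

In this section $\mathscr F=L_2[0,1]$, $d(f,g)=\|f-g\|^2$ and $\mathcal H=\{\mathrm{id}\}$.

**Model I (Gaussian populations).** Let $P_k$ be Gaussian with mean $\mu_k$ and covariance operator $\Sigma_k$. Assume that the Cameron–Martin spaces $\Sigma_0^{1/2}\mathscr F$ and $\Sigma_1^{1/2}\mathscr F$ have an intersection that is dense in $\mathscr F$. An example is given by two arbitrary signals observed with Brownian noises of possibly different scales.

**Proposition 1.** In Model I:

(a) If $P_0\ne P_1$, then $F_0$ is absolutely continuous. Hence (4) holds for almost every $p$.

(b) If $\Sigma_0=\Sigma_1=\Sigma$ and $0\ne\mu_1-\mu_0\in\Sigma^{3/2}\mathscr F$, then $F_0$ and $F_1$ have bounded densities. Hence $\hat{\mathcal A}$ is asymptotically normal. Moreover, (4) holds for every $p\in(0,1)$. $\square$

**Model II (clustered populations).** Each population is a mixture of three clusters on a sphere, constructed in the Appendix. This model shows that smoothness of $\mathcal R$ cannot improve our conclusions.

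**Proposition 2.** For every continuous CDF $F$ supported in $[0.35,0.43]$, there are populations with $F_0=F_1=F$, and hence $\mathcal R(p)=p$, with the following properties.

(a) If $F$ is uniform on $[0.35,0.43]$, then for some $c>0$,
$$
\mathbb P\Big\{\sup_p|\hat{\mathcal R}(p)-\mathcal R(p)|\ge c\sqrt{\log n/n}\Big\}\to1 .
$$

(b) If $F$ is singular, then for almost every $p$ the sequence $V_n(p)$ is not tight. $\square$

By (a), the rate in Theorem 1 is exact, and Theorem 2(c) is false for the supremum norm. By (b), absolute continuity cannot be weakened to continuity in Theorem 2.

## 5 Conclusions

Inference on the PBC criterion does not require splitting the sample. When the score has a density and the transformation is identified, the full-sample estimator is asymptotically normal around the real-system curve at almost every specificity. Its uniform error can be larger by a factor $\sqrt{\log n}$, and under Lipschitz conditions by no more.

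Theorem 2 does not cover a degenerate score, which arises when $P_0=P_1$. That hypothesis can be tested by permuting the labels. We have not studied which additional structure restores weak convergence in the supremum norm, nor the finite-sample coverage of the half-sampling intervals.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$. We write $\tilde F_k$ for the empirical CDF of the true scores $p_{f_i}$ in group $k$, and $\|\cdot\|_\infty$ for the Kolmogorov norm. Two standard facts are used repeatedly.

- The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [16]: for a sample of size $m$ from any law $Q$ on $\mathbb R$, $\mathbb P(\|\hat Q-Q\|_\infty>x)\le2e^{-2mx^2}$.
- The average of a kernel over all negative–positive pairs has variance at most the second moment of the kernel divided by $n_*$.

**Lemma 1.** If both groups have at least $m$ curves, then for every fixed $f$,
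$$
\mathbb P(|\hat p(f)-p_f|>x)\le4\exp\{-mx^2/(8K^2)\}.
$$
Deleting or replacing one curve changes $\hat p(f)$ by at most $2K/m$.

*Proof.* Let $Q_k$ be the law of $d(f,\cdot)$ under $P_k$. Then
$$
U_f(h)=\int Q_1\{h<h(x)\}\,Q_0(dx)=\int Q_0\{h>h(y)\}\,Q_1(dy).
$$
The sets in braces are unions of at most $K$ intervals. Replacing one $Q_k$ by $Q_k'$ therefore changes every $U_f(h)$, and their supremum, by at most $2K\|Q_k-Q_k'\|_\infty$. Both claims follow, the first by DKW. $\square$

*Proof of Theorem 1.* Apply Lemma 1 conditionally on each $f_i$, with $m=n_*-1$, and apply DKW to each $\tilde F_k$. With probability at least $1-\alpha$, we have $\max_i|\hat p_i-p_{f_i}|\le\varepsilon$ and $\max_k\|\tilde F_k-F_k\|_\infty\le\eta$. On this event, for all $s$ and $u$,
$$
F_k(s-\varepsilon)-\eta\le\hat F_k(s)\le F_k(s+\varepsilon)+\eta,\qquad q(u-\eta)-\varepsilon\le\hat q(u)\le q(u+\eta)+\varepsilon .
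$$
The same inequalities hold with the estimated and the true functions exchanged, and these give (2).

Almost surely all negative scores are at least $q(0)$, so $\hat q(u)\ge q(0)-\varepsilon$ for $u\ge0$. Together with the last display, this gives
$$
\mathcal R((p-\eta)\vee0)-\omega_{F_1}(2\varepsilon)-\eta\le\hat{\mathcal R}(p)\le\mathcal R((p+\eta)\wedge1)+\omega_{F_1}(2\varepsilon)+\eta,
$$
which proves (1). For the almost sure statements, take $\alpha=n^{-2}$ and use the Borel–Cantelli lemma. $\square$

### The error of a single score

A *cylinder functional* is a map $M(\mathbb G)=g(\mathbb G\psi^1,\dots,\mathbb G\psi^m)$, where $g$ is bounded and Lipschitz and the $\psi^j\in\mathbb L$ are bounded. Since $\mathbb L$ is separable, some countable family $\mathcal M$ of them is dense in $L^a(\sigma(\mathbb G))$ for every $a<\infty$.

We write $W_n\rightsquigarrow W$ if $W$ is $\sigma(\mathbb G)$-measurable and $W_n\to W$ in law, jointly with $\mathbb G_n\psi\to\mathbb G\psi$ for any finite set of $\psi\in\mathbb L$. By the central limit theorem, this holds if and only if, for each $\delta>0$, some cylinder functional satisfies
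$$
\mathbb E[|W-M(\mathbb G)|\wedge1]<\delta,\qquad\limsup_n\mathbb E[|W_n-M(\mathbb G_n)|\wedge1]<\delta .
$$
Consequently, finitely many such convergences hold jointly. Also, $W_n\rightsquigarrow\mathbb G\psi$ implies $W_n=\mathbb G_n\psi+o_P(1)$.

**Lemma 2.** For every $f$, $Z_n(f):=\sqrt n(\hat p(f)-p_f)\rightsquigarrow Z(f)$. If the identification condition holds at $f$, then $Z(f)=\mathbb G\psi_f$.

*Proof.* With $Q_k$ as above, let $\alpha_n=\sqrt n(\hat Q_0-Q_0)$. The Mann–Whitney estimator $\hat U_f(h)$ satisfies
$$
\sqrt n[\hat U_f(h)-U_f(h)]=\mathbb G_n\psi_{f,h}+r_n(h),\qquad r_n(h)=\int\alpha_n\{h>h(y)\}\,(\hat Q_1-Q_1)(dy).
$$
Let $o_n(\delta)$ be the supremum of $|\alpha_n(B)-\alpha_n(B')|$ over unions $B,B'$ of at most $K$ intervals with $Q_0(B\triangle B')\le\delta$. These unions form a VC class, so $o_n(\delta)\to0$ in probability as $n\to\infty$ and then $\delta\to0$ [17, Chapter 19].

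Given $h$ and an integer $N$, split $\mathbb R$ into at most $N+1$ sets according to the value of $\lfloor NQ_0\{h>h(y)\}\rfloor$. Each set is the preimage under $h$ of an interval, hence a union of at most $2K$ intervals. Within one set, the regions $\{h>h(y)\}$ are nested and their $Q_0$-measures differ by at most $1/N$. So the integrand of $r_n(h)$ oscillates there by at most $o_n(1/N)$. Therefore
$$
\sup_h|r_n(h)|\le2o_n(1/N)+8K^2(N+1)\|\alpha_n\|_\infty\|\hat Q_1-Q_1\|_\infty .
$$
Letting $n\to\infty$ and then $N\to\infty$ shows that $\sup_h|r_n(h)|=o_P(1)$. Thus
$$
Z_n(f)=\Phi_n(h\mapsto\mathbb G_n\psi_{f,h})+o_P(1),\qquad\Phi_n(z)=\sup_h\{\sqrt n[U_f(h)-p_f]+z(h)\}.
$$

Each component of $\psi_{f,h}$ is a $[0,1]$-valued function of $d(f,\cdot)$. Its superlevel sets are unions of at most $K$ intervals, so its variation is at most $2K$. Such functions form a Donsker class [17, Example 19.11]. Hence $h\mapsto\mathbb G_n\psi_{f,h}$ converges weakly in $\ell^\infty(\mathcal H)$, jointly with finitely many other coordinates. The limit has paths that are uniformly continuous for the norm of $\mathbb L$.

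The maps $\Phi_n$ are 1-Lipschitz and converge pointwise to
$$
z\mapsto\lim_{\delta\downarrow0}\sup\{z(h):U_f(h)>p_f-\delta\},
$$
the usual directional derivative of a supremum [18]. The extended continuous mapping theorem gives the first claim. Uniform continuity of the paths gives the second. $\square$

By Lemmas 1 and 2,
$$
\mathbb E|Z_n(f)-M(\mathbb G_n)|\to\mathbb E|Z(f)-M(\mathbb G)|
$$
for every cylinder functional $M$. In particular, $f\mapsto Z(f)$ is a bounded Borel map into the separable space $L^1(\sigma(\mathbb G))$. The Bochner integrals of Section 3 therefore exist.

For an integer $r\ge1$, an *$r$-partition* is a countable Borel partition of $\mathscr F$ in which each cell $A$ has a cylinder functional $M_A$ and an integer $N_A$ such that
$$
\mathbb E|Z_n(f)-M_A(\mathbb G_n)|\le1/r\qquad(f\in A,\ n\ge N_A).\tag{5}
$$
Such partitions exist. Enumerate $\mathcal M\times\mathbb N$, and assign to each $f$ the first pair for which (5) holds.

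### Counting the scores that cross a threshold

We treat the ROC curve and the AUC together. A *unit* $w$, with law $Q$, is one of the following.

1. A curve $f$ of group $k$, with $Q=P_k$, $\Delta(w)=p_f-t$ and $Z(w)=Z(f)$.
2. A pair $(f,g)$, with $Q=P_0\otimes P_1$, $\Delta(w)=p_g-p_f$ and $Z(w)=Z(g)-Z(f)$. Here the cells are the products $A\times A'$, with functionals $M_{A'}-M_A$.

Write $\operatorname{Av}$ for the average over the $n_k$, or $n_0n_1$, units of the sample. Let $\hat\Delta$ be $\Delta$ computed with the $\hat p_i$. Put $v=\sqrt n\Delta$ and $\xi=\sqrt n(\hat\Delta-\Delta)$.

Replace the one or two sample curves forming a unit $w$ by independent copies. The new sample is independent of $w$. By Lemma 1, using it to score the curves of $w$ changes $\xi$ by $O(n^{-1/2})$. It also changes each $M_A(\mathbb G_n)$ by $O(n^{-1/2})$. Hence, for every cell $A$ of an $r$-partition,
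$$
\limsup_n\sup_{w\in A}\mathbb E\big(|\xi-M_A(\mathbb G_n)|\mid w\big)\le\frac2r,\qquad\sup_{w\in A}\mathbb E|Z(w)-M_A(\mathbb G)|\le\frac2r.\tag{6}
$$
Likewise, uniformly in $n$ and $w$,
$$
\mathbb P(|\xi|\ge x\mid w)+\mathbb P(|Z(w)|\ge x)\le Ce^{-cx^2}.\tag{7}
$$

**Lemma 3.** Fix an $r$-partition for each $r$. Suppose that there is a finite measure $\mu$ such that $s\mapsto Q(A\cap\{\Delta\le s\})$ has derivative $\mu(A)$ at $s=0$, whenever $A$ is a cell or the whole space. Then, for every $u\in\mathbb R$,
$$
D_n(u):=\sqrt n\operatorname{Av}\big[\mathbf 1\{v+\xi\le u\}-\mathbf 1\{v\le0\}\big]\rightsquigarrow\int[u-Z(w)]\,\mu(dw).
$$

*Proof.* The assumption gives $\sqrt n\,Q(w\in A,\ v\in J)\to|J|\,\mu(A)$ for every bounded interval $J$. It also gives $\sqrt n\,Q(|v|\le x)\le Cx$ for all $x>0$ and all $n$.

Fix $x>2|u|+1$, $\delta>0$, an integer $r$, and a finite family $\Lambda$ of cells of the $r$-partition. Let $O$ be the complement of their union, $|\mu|$ the total mass of $\mu$, and $[y]_x$ the number $y$ clipped to $[-x,x]$. For $A\in\Lambda$, put
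$$
\Gamma_A(y)=\sqrt n\operatorname{Av}\big[\mathbf 1\{w\in A,\ |v|\le x\}(\mathbf 1\{v\le y\}-\mathbf 1\{v\le0\})\big].
$$
This process involves only the true scores. Its mean tends to $\mu(A)[y]_x$, and its variance is at most $(n/n_*)Q(|v|\le x)\to0$. It is monotone in $y$ and constant on each side of $[-x,x]$. Hence
$$
\mathbb E\sup_y|\Gamma_A(y)-\mu(A)[y]_x|\to0.\tag{8}
$$

Call a unit *bad* in any of three cases:

- $|v|>x$ and $|\xi|\ge|v|/2$;
- $|v|\le x$ and $w\in O$;
- $|v|\le x$, $w\in A\in\Lambda$ and $|\xi-M_A(\mathbb G_n)|>\delta$.

Let $B_n=\sqrt n\operatorname{Av}\mathbf 1\{\text{bad}\}$. A unit with $|v|>x$ that is not bad contributes nothing to $D_n(u)$. Comparing the remaining units one by one, we get
$$
\sum_{A\in\Lambda}\Gamma_A(u-M_A(\mathbb G_n)-\delta)-B_n\le D_n(u)\le\sum_{A\in\Lambda}\Gamma_A(u-M_A(\mathbb G_n)+\delta)+B_n .\tag{9}
$$

Only the mean of $B_n$ is needed, so the dependence between the estimated scores plays no role. Condition on the unit. For the first case, sum (7) over the shells $x+j<|v|\le x+j+1$. For the third, use (6) and Markov's inequality. This yields
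$$
\limsup_n\mathbb EB_n\le Ce^{-cx^2}+2x\mu(O)+\frac{4x|\mu|}{r\delta}.
$$

Now $M=\sum_{A\in\Lambda}\mu(A)[u-M_A]_x$ is a cylinder functional. By (8) and (9),
$$
\limsup_n\mathbb E|D_n(u)-M(\mathbb G_n)|\le\delta|\mu|+\limsup_n\mathbb EB_n .
$$
By (6) and (7),
$$
\mathbb E\Big|\int(u-Z)\,d\mu-M(\mathbb G)\Big|\le Ce^{-cx^2}+x\mu(O)+\frac{2|\mu|}r .
$$
Both bounds can be made arbitrarily small by choosing $x$, $\delta$, $r$ and $\Lambda$ in this order. $\square$

### The limit laws

*Proof of Theorem 2.* (a) Fix an $r$-partition for each $r$. There are countably many cells in all, and
$$
P_k(A\cap\{p_f\le s\})=\int_{(-\infty,s]}\nu_{k,t}(A)\,F_k(dt).
$$
By Lebesgue's differentiation theorem, for Lebesgue-almost every $t$ Lemma 3 applies to both groups, with $\mu=\rho_k(t)\nu_{k,t}$. Since $F_0$ is absolutely continuous, for almost every $p$ the point $t=q(1-p)$ is of this kind and satisfies $\rho_0(t)>0$.

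Fix such a $p$, and put
$$
H_k(u)=\sqrt n[\hat F_k(t+u/\sqrt n)-F_k(t)]=\sqrt n[\tilde F_k(t)-F_k(t)]+D_n(u),
$$
where $D_n$ refers to group $k$. By Lemma 3, $H_k(0)$ is tight and $H_k(u)-H_k(0)\to\rho_k(t)u$ in probability. By monotonicity, this convergence is uniform on compact sets.

As $F_0(t)=1-p$,
$$
\hat u:=\sqrt n[\hat q(1-p)-t]=\inf\{u:H_0(u)>0\}=-H_0(0)/\rho_0(t)+o_P(1).
$$
Therefore
$$
V_n(p)=-H_1(\hat u)=\frac{\rho_1(t)}{\rho_0(t)}H_0(0)-H_1(0)+o_P(1).
$$
In group $k$, Lemma 3 gives $D_n(0)\rightsquigarrow-\rho_k(t)\bar Z_k(t)$. Hence $V_n(p)\rightsquigarrow V(p)$, which also gives the joint convergence.

(b) Take pairs as units. On a product $A\times A'$, the variable $\Delta$ has sub-density
$$
s\mapsto\int\rho_0(t)\nu_{0,t}(A)\,\rho_1(t+s)\nu_{1,t+s}(A')\,dt .
$$
This function is continuous, because translation is continuous in $L^2(\mathbb R)$. So Lemma 3 applies with $\mu=\int\rho_0(t)\rho_1(t)\,\nu_{0,t}\otimes\nu_{1,t}\,dt$.

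Since $\hat{\mathcal A}=\operatorname{Av}\mathbf 1\{\hat\Delta>0\}$,
$$
\sqrt n(\hat{\mathcal A}-\mathcal A)=\sqrt n\big(\operatorname{Av}\mathbf 1\{\Delta>0\}-\mathcal A\big)-D_n(0).
$$
The first term is a centred Mann–Whitney statistic of the true scores, and equals $\mathbb G_n\chi+o_P(1)$. For the second, $-D_n(0)\rightsquigarrow\int Z\,d\mu$. This proves (b).

(c) We first show that
$$
\sup_{n,p}\mathbb P(|V_n(p)|>x)\le Ce^{-cx^2}.\tag{10}
$$
Fix $s$ and $x\ge1$, and take the curves of group $k$ as units, with $t=s$. Then
$$
|\hat F_k(s)-\tilde F_k(s)|\le\operatorname{Av}\mathbf 1\{|v|\le x\}+\operatorname{Av}\mathbf 1\{|\xi|\ge|v|>x\}.
$$
As $\rho_k$ is bounded, the first average is at most $Cx/\sqrt n+2\|\tilde F_k-F_k\|_\infty$. By (7), the second has mean at most $Ce^{-cx^2}/\sqrt n$. The DKW and Markov inequalities give
$$
\sup_{n,s}\mathbb P\big(\sqrt n\,|\hat F_k(s)-F_k(s)|>x\big)\le Ce^{-cx^2}.\tag{11}
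$$

The curve $\mathcal R$ is $L$-Lipschitz, with $\mathcal R(0)=0$ and $\mathcal R(1)=1$. Suppose that $\mathcal R(p)-\hat{\mathcal R}(p)>y>0$. Then $p'=p-y/(2L)$ is positive; let $s=q(1-p')$. There are two possibilities.

- If $\hat F_0(s)\le1-p$, then $F_0(s)-\hat F_0(s)\ge y/(2L)$.
- Otherwise $\hat q(1-p)\le s$, and so $\hat F_1(s)-F_1(s)>y/2$.

The opposite deviation is treated in the same way with $p'=p+y/(2L)$. Thus (11) implies (10).

By (a) and (10), for almost every $p$ and every cylinder functional $M$,
$$
\mathbb E|V_n(p)-M(\mathbb G_n)|^a\to\mathbb E|V(p)-M(\mathbb G)|^a,
$$
boundedly in $p$. So $p\mapsto V(p)$ is a bounded measurable map into $L^a(\sigma(\mathbb G))$, and it has a version with paths in $L^a[0,1]$.

Given $\delta>0$, choose a measurable map $p\mapsto M_p\in\mathcal M$ with finitely many values such that $\int\mathbb E|V(p)-M_p(\mathbb G)|^a\,dp<\delta$. By dominated convergence, $\int\mathbb E|V_n(p)-M_p(\mathbb G_n)|^a\,dp<\delta$ for large $n$. The process $p\mapsto M_p(\mathbb G_n)$ is finite-dimensional and converges in law to $p\mapsto M_p(\mathbb G)$. Letting $\delta\to0$ proves (c). $\square$

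*Proof of Corollary 1.* By Lemma 2, $Z(f)=\mathbb G\psi_f$ for almost every $f$. The bounded linear map $\mathbb G$ commutes with Bochner integrals, so the limits in Theorem 2(a) and (b) equal $\mathbb G\phi$. They were proved in the sense of $\rightsquigarrow$, which gives the linear expansions.

For the intervals we use the familiar argument for the delete-half jackknife [19]. Unconditionally, a half-sample is itself an independent sample from the two populations. It therefore has the same expansion, after discarding a further null set of values of $p$. If $\hat P_k^*$ denotes its empirical measures,
$$
\sqrt n(\hat\theta^*-\hat\theta)=\sqrt n\sum_k(\hat P_k^*-\hat P_k)\phi_k+o_P(1).
$$
The $\phi_k$ are bounded. With $s_k^2$ their sample variances, the leading term has conditional variance
$$
n\sum_ks_k^2\big(\lfloor n_k/2\rfloor^{-1}-n_k^{-1}\big)\to\sigma^2(\phi)
$$
in probability. By the central limit theorem for simple random sampling [20], the conditional law converges in probability to $\mathscr N(0,\sigma^2(\phi))$. The coverage statement follows. $\square$

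### The two models

*Proof of Proposition 1.* We use two facts about a Gaussian element $X$ and a non-zero vector $v$ in its Cameron–Martin space [21].

- The law of $X+sv$ has density $\exp(sW-s^2\mathbb EW^2/2)$ with respect to that of $X$, for a centred Gaussian functional $W$.
- One can write $X=X'+\zeta v$, with $\zeta$ a non-degenerate normal variable independent of $X'$.

In Model I both $\Sigma_k$ are injective. So $\mathbb P\{d(f,X)=d(f,Y)\}=0$ for every $f$, and $f\mapsto p_f$ is continuous.

(a) We first show that $p_f$ is not constant. For $u\ne0$, let $W=\langle u,Y-X\rangle$ and $S=\|Y\|^2-\|X\|^2$. Then
$$
p_{su}=\mathbb P(S<2sW)\to\mathbb P(W>0)\qquad(s\to\infty).
$$
If $\mu_0\ne\mu_1$, the choices $u=\pm(\mu_1-\mu_0)$ give different limits.

If the means agree, translate them to zero. Regressing $(X,Y)$ on $W$ gives $S=S_0+S_1W+S_2W^2$, where $(S_0,S_1,S_2)$ is integrable and independent of $W$. Moreover,
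$$
\mathbb ES_0=\kappa-\frac{\|\Sigma_1u\|^2-\|\Sigma_0u\|^2}{\langle(\Sigma_0+\Sigma_1)u,u\rangle},\qquad\kappa=\operatorname{tr}(\Sigma_1-\Sigma_0).
$$
Consider
$$
s(p_{su}-1/2)=s\,\mathbb E[\mathbf 1\{S<2sW\}-\mathbf 1\{0<W\}].
$$
The event $|W|>1$ contributes at most $s\mathbb P(|S|\ge2s)\to0$. On $|W|\le1$, substitute $y=2sW$. The integrand then vanishes unless $|y|\le|S_0|+|S_1|+|S_2|$. By dominated convergence, the limit is $-\gamma(0)\mathbb ES_0/2$, where $\gamma$ is the density of $W$.

If $p_f$ were constant, we would thus have $\mathbb ES_0=0$ for all $u$, that is,
$$
\Sigma_1^2-\kappa\Sigma_1=\Sigma_0^2+\kappa\Sigma_0 .
$$
If $\kappa>0$, the right side is positive. The left side has a negative eigenvalue, because $\Sigma_1$ has eigenvalues in $(0,\kappa)$. The case $\kappa<0$ is symmetric. So $\kappa=0$ and $\Sigma_0=\Sigma_1$, which contradicts $P_0\ne P_1$.

Next take a countable set of non-zero vectors $v$, dense in $\mathscr F$ and contained in both Cameron–Martin spaces. Moving $f$ by $sv$ amounts to moving $X$ and $Y$ by $-sv$. By the first fact, $s\mapsto p_{f+sv}$ is real analytic. Let $O_v$ be the open set of those $f$ for which this function is not constant. It is invariant under translations along $v$. Since the score is continuous and not constant, the sets $O_v$ cover $\mathscr F$.

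Under a non-constant analytic function, the preimage of a Lebesgue-null set $B$ is null. Conditioning on $X'$ therefore gives $\mathbb P(X\in O_v,\ p_X\in B)=0$. Summing over $v$ proves (a).

(b) Write $\mu_1-\mu_0=\Sigma v$ with $v\in\Sigma^{1/2}\mathscr F$. The variables $D=Y-X$ and $X+Y$ are independent, and $d(f,X)-d(f,Y)=\langle2f-X-Y,D\rangle$. With $\Phi$ the standard normal CDF,
$$
p_f=\mathbb E\,\Phi\big(\langle g,D\rangle/\varsigma(D)\big),\qquad g=2f-\mu_0-\mu_1,\qquad\varsigma(D)^2=2\langle\Sigma D,D\rangle .
$$
The ratio $\langle v,D\rangle/\varsigma(D)$ is bounded, so we may differentiate along $v$ under the expectation.

Let $D_0\sim\mathscr N(0,2\Sigma)$. The law of $D$ has density proportional to $e^{\langle v,\cdot\rangle/2}$ with respect to that of $D_0$. By symmetry of $D_0$,
$$
\partial_vp_f=c\,\mathbb E\Big[\Phi'\Big(\frac{\langle g,D_0\rangle}{\varsigma(D_0)}\Big)\frac{\langle v,D_0\rangle\sinh(\langle v,D_0\rangle/2)}{\varsigma(D_0)}\Big].
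$$

Put $\delta=c_0/(1+\|g\|)$ with $c_0\le1$, and let $E=\{|\langle g,D_0\rangle|\le\delta\le\varsigma(D_0)\le1/\delta\}$. The first inequality in $E$ has probability at least $c\delta^2/c_0$. The other two fail with probability at most $C\delta^3$, as one sees from three principal components and from Markov's inequality. For a small fixed $c_0$, therefore, $\mathbb P(E)\ge\delta^2$.

Since $\langle v,D_0\rangle$ has a bounded density, $\mathbb E[\langle v,D_0\rangle^2\mathbf 1_E]\ge c\,\mathbb P(E)^3$. Using $z\sinh(z/2)\ge z^2/2$, we conclude that
$$
\partial_vp_f\ge c(1+\|f\|)^{-7}.\tag{12}
$$

Decompose a curve of group $k$ as $X'+\zeta v$, and let $\gamma$ now be the density of $\zeta$. Let $f_t=X'+s_tv$ be the unique point of this line with score $t$. A change of variables shows that $F_k$ is absolutely continuous and that the measures $\mu_{k,t}=\rho_k(t)\nu_{k,t}$ can be taken to be
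$$
\int b\,d\mu_{k,t}=\mathbb E\big[b(f_t)\,\gamma(s_t)/\partial_vp_{f_t}\big].
$$
The integrand is set to zero when $f_t$ does not exist.

By (12), the weight $\gamma(s_t)/\partial_vp_{f_t}$ is at most $C(1+\|X'\|)^7$, and it tends to zero as $|s_t|\to\infty$. Hence $\rho_k$ is bounded and $t\mapsto\mu_{k,t}$ is weakly continuous.

Fix $p\in(0,1)$ and $t=q(1-p)$. By continuity, some curve has score $t$. By (12), all lines in direction $v$ passing near that curve cross the level $t$. As $P_0$ has full support, $\rho_0(t)>0$.

It remains to check the assumption of Lemma 3 at this $t$. The variance bound gives
$$
\mathbb E|Z_n(f)-Z_n(f')|^2\le C\,\mathbb P\big(\mathbf 1\{d(f,Y)<d(f,X)\}\ne\mathbf 1\{d(f',Y)<d(f',X)\}\big),
$$
and the right side tends to zero as $f'\to f$. So every $f$ is the centre of an open ball on which (5) holds. Choose its radius so that its boundary is null for $\mu_{0,t}+\mu_{1,t}$.

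A countable subcover, made disjoint, is an $r$-partition into continuity sets. For its cells, $s\mapsto\mu_{k,s}(A)$ is continuous at $t$. Thus Lemma 3 applies, and the proofs of Theorem 2(a) and of (4) go through at $p$. $\square$

*Proof of Proposition 2.* **Construction.** Index six clusters by $j\in\mathbb Z_6$. Odd clusters are positive and even clusters are negative. Choose vectors $b_j$ with
$$
\|b_j\|^2=100,\qquad\langle b_j,b_{j+3}\rangle=20,\qquad\langle b_j,b_{j+1}\rangle=\langle b_j,b_{j+2}\rangle=\begin{cases}0,&j\text{ odd},\\10,&j\text{ even}.\end{cases}
$$
They exist because this Gram matrix is diagonally dominant. Let $\{e_{j,m},e'_{j,m}:j\in\mathbb Z_6,\ m\ge0\}$ be orthonormal and orthogonal to all the $b_j$.

We also fix an index function $m(\cdot)$. In case (a), cut $[0.35,0.43)$ into consecutive intervals $J_m$ of length $0.08/(m(m+1))$, $m\ge1$, and set $m(\tau)=m$ on $J_m$. For any other $F$, set $m(\tau)=1$.

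To draw a curve, take independently a cluster $j$ uniformly among the three of its group, a value $\tau\sim F$, and uniform variables $W_1,W_2,\dots$ on $[0,1]$. The curve is $f=b_j+a_f+w_f$, where
$$
a_f=e_{j,0}+\sum_{m\ge1}2^{-m}\Big(W_me_{j,m}+\sqrt{1-W_m^2}\,e'_{j,m}\Big).
$$
The vector $w_f$ has norm one and points in the direction of
$$
\begin{cases}e_{j+1,m(\tau)}-2^{-m(\tau)}\theta\,e_{j+1,0},\quad\theta=(9\tau-3)/2,&f\text{ positive},\\[2pt]2^{-1}\theta\,e_{j+1,0}-e_{j+1,1},\quad\theta=(9\tau-2)/2,&f\text{ negative}.\end{cases}
$$
In both cases $\theta$ stays in a compact subset of $(0,1)$.

All curves have the same norm, so a smaller distance means a larger inner product. For $f$ in cluster $j$, the table gives $\langle f,g\rangle$ according to the cluster of $g$. The sign $\approx$ means "within $7/3$", and $|\langle w_f,a_g\rangle|\le7/3$ as well.

| cluster of $g$ | $j$ | $j+3$ | $j-1$ | $j+1$ | $j\pm2$ |
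|---|---|---|---|---|---|
| $f$ positive | $\approx100$ | $20$ | $\approx10$ | $\langle w_f,a_g\rangle$ | $0$ |
| $f$ negative | $\approx100$ | $20$ | $\approx0$ | $10+\langle w_f,a_g\rangle$ | $10$ |

Let $g$ be in cluster $j+1$.

- For positive $f$, we have $\langle w_f,a_g\rangle<0$ exactly when $W_{m(\tau)}(g)<\theta$. Hence $p_f=\frac13+\frac29\theta=\tau$.
- For negative $f$, we have $\langle w_f,a_g\rangle>0$ exactly when $W_1(g)<\theta$. Hence $p_f=\frac29+\frac29\theta=\tau$.

Thus $F_0=F_1=F$.

**The estimated scores.** For odd $j$, put
$$
S_{j,m}(t)=\tfrac13+\tfrac29\times\big(\text{fraction of the sample curves of cluster }j+1\text{ with }W_m<(9t-3)/2\big).
$$
This function is non-decreasing. Given the cluster labels, $S_{j,m}(t)$ is an affine function of a binomial variable and has mean $t$. Different pairs $(j,m)$ give conditionally independent functions.

The same table computes the $\hat p_i$. The cluster proportions within each group are $1/3+O_P(n^{-1/2})$. Applying DKW to the variables $W_1$ of the positive curves, we obtain
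$$
|\hat p_i-S_{j_i,m(\tau_i)}(\tau_i)|\le\epsilon_n\quad(f_i\text{ positive}),\qquad|\hat p_i-\tau_i|\le\epsilon_n\quad(f_i\text{ negative}).\tag{13}
$$
Here $\epsilon_n=O_P(n^{-1/2})$ depends only on the labels and on the $W_1$ of the positive curves. Given the labels, $\epsilon_n$, the family $(S_{j,m})$ and the family $(\tau_i)$ are independent.

**Part (a).** Let $t_m$ be the midpoint of $J_m$, and let $\delta=c_0\sqrt{\log n/n}$. Let $E_m$ be the event that $S_{j,m}(t_m)\le t_m-2\delta$ for all three odd $j$.

Condition on labels for which all cluster sizes exceed $cn$; these have probability tending to one. By the Berry–Esseen theorem, for small $c_0$ and large $n$,
$$
\mathbb P(E_m\mid\text{labels})\ge\big[\Phi(-Cc_0\sqrt{\log n})-Cn^{-1/2}\big]^3\ge n^{-1/16}.
$$
The $E_m$ are conditionally independent. So, with probability tending to one, $E_m$ occurs for some $m\le n^{1/8}$. Fix such an $m$. The following statements also hold with probability tending to one.

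Every positive curve with $\tau_i\le t_m$ has $\hat p_i\le t_m-\delta$. For $\tau_i\in J_m$, this follows from (13) and monotonicity. Otherwise $\tau_i\le t_m-cn^{-1/4}$, and it follows from the bound $\max_i|\hat p_i-\tau_i|=O_P(\sqrt{\log n/n})$ given by Lemma 1.

Take $p=1-F(t_m-\delta/2)$. By (13) and DKW, $\hat F_0(t_m-\delta)\le1-p$, so $\hat q(1-p)\ge t_m-\delta$. Consequently
$$
p-\hat{\mathcal R}(p)\ge\tilde F_1(t_m)-F(t_m-\delta/2)=6.25\,\delta+O_P(n^{-1/2}),
$$
which proves (a).

**Part (b).** A singular measure has infinite symmetric derivative almost everywhere with respect to itself [22, Theorem 7.15]. So, for almost every $p$, the point $t=q(1-p)$ satisfies
$$
\sqrt n\,[F(t+n^{-1/2})-F(t-n^{-1/2})]\to\infty .
$$
Put $t'=t+n^{-1/2}$, and suppose that $\sqrt n[F(t')-F(t)]\to\infty$ along a subsequence. For a large constant $C$, consider the three events
$$
\epsilon_n\le C/\sqrt n,\qquad\tilde F_0(t)\le1-p,\qquad\max_{j\text{ odd}}S_{j,1}(t')\le t-2C/\sqrt n .
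$$
By conditional independence and the central limit theorem, their intersection has probability bounded away from zero.

On this intersection, (13) gives $\hat q(1-p)\ge t-C/\sqrt n$. It also gives $\hat p_i\le t-C/\sqrt n$ for every positive curve with $\tau_i\le t'$. Hence
$$
-V_n(p)\ge\sqrt n[F(t')-F(t)]-\sqrt n\|\tilde F_1-F\|_\infty,
$$
and $V_n(p)$ is not tight.

If there is no such subsequence, then $\sqrt n[F(t)-F(t-n^{-1/2})]\to\infty$. In that case take $t'=t-n^{-1/2}$, and replace the last two events by $\tilde F_0(t)>1-p$ and $\min_jS_{j,1}(t')>t+2C/\sqrt n$. The same reasoning gives
$$
V_n(p)\ge\sqrt n[F(t)-F(t')]-\sqrt n\|\tilde F_1-F\|_\infty
$$
with probability bounded away from zero. $\square$
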